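# Sharp Step Bounds for Adam under Switching Sparse Projectors via an Iterated Pinching Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

A subspace optimizer has to do something with Adam's moments whenever it replaces its projectors. LSP-Offload multiplies the first moment by the transition matrix between the two projectors, and the second moment by the entrywise square of that matrix. Ordinary Adam takes bounded steps whatever the gradients are. We ask whether this guarantee survives repeated switching.

We determine how much $\tau$ switches can enlarge the step in subspace dimension $d$. If only the basis changes, the worst factor is exactly $\binom{\tau+d-1}{\tau}$. If the subspace may also turn by an angle $\theta>0$, the worst factor is of order $\kappa^\tau$, where $\kappa=d/(1+(d-1)\cos^2\theta)$, and sparse projectors attain this rate. We deduce the exact switching interval at which boundedness fails, and a rank-one correction that restores it for every interval. The first result also extends Hayashi's pinching inequality from one measurement to any number, with the optimal constant.

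## Introduction

LSP-Offload (Chen et al. 2025) compresses a gradient $G$ to the $d\times d$ matrix $P^TGQ$ and runs Adam on the result. Here $P$ and $Q$ are *$(d,r)$-sparse projectors*: they have $d$ columns and at most $r$ nonzeros per row. Every $K=\mathit{CheckFreq}$ steps, the method checks whether the relative bias $\|PP^TGQQ^T-G\|_F/\|G\|_F$ exceeds a threshold $\alpha$. If so, it learns new projectors and transports the moments:

$$M\gets AMB^T,\qquad V\gets A^{\circ2}\,V\,(B^{\circ2})^T,\qquad A=P^TP_{prev},\quad B=Q^TQ_{prev}.\tag{1}$$

We read the squares in their Algorithm 1 as entrywise squares, written $\circ2$, since matrix squares could make $V$ negative.

The convergence theorem of Chen et al. concerns plain gradient steps, so it does not involve (1). However, (1) moves $M$ and $V$ by different laws, and Adam's step is $M/\sqrt V$. How far apart can the two moments drift?

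This paper gives the following answers.

- **Fixed subspace.** Growth is polynomial in the number of switches, and we find the exact constant (Theorem 1).
- **Moving subspace.** Growth is exponential, and we find the exact rate (Theorem 2). With $n$ rows, sparsity caps the rate at $r\sqrt n$, which is nearly attained in the regime $d=n/2$ that Chen et al. recommend (Theorem 3).
- **Consequences for Adam.** We find the threshold on $K$ for bounded steps and give a correction that removes it (Theorem 4).

## Background and Related Work

**Bounded steps.** Kingma and Ba (2015) interpret the bounded size of Adam's step as a trust region. Bounds of this kind, valid when $\beta_1<\sqrt{\beta_2}$, are a standard ingredient of convergence proofs (e.g., Zhang et al. 2022).

**Transport of optimizer states.** PLUMAGE (Haroush and Soudry 2025) derives the one-sided form of (1) by treating gradient coordinates as uncorrelated. Thomas (2026) recommends the same transport, based on experiments and on a Haar-random model of a refresh. LDAdam (Robert et al. 2025) adds a term that depends on $M$, and proves convergence for a variant with an AMSGrad-type maximum. We know of no earlier worst-case analysis of repeated applications of (1).

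**Pinching inequalities.** A pinching on $\mathbb C^d$ is a map $\mathcal P(\rho)=\sum_i\Pi_i\rho\Pi_i$, where the $\Pi_i$ are orthogonal projections summing to $I$. Hayashi's inequality (2002) gives $\rho\preceq d\,\mathcal P(\rho)$ for $\rho\succeq0$. Winter (2025) gives a weighted version, also for one pinching. For $\tau$ arbitrary pinchings, the best constant we know in the literature is $d^\tau$, obtained by iteration. Our extremal example is a $d$-level form of the quantum Zeno effect (Misra and Sudarshan 1977). Our upper bound borrows the capped weights $\min(1,v_j/\vartheta)$ from minimum-variance sparsification (Wang et al. 2018).

## Motivation

### Adam without Switching

We take $n\times n$ weight matrices. Inequalities between vectors or matrices are entrywise unless written $\preceq$. We write $\|\cdot\|$ for the Euclidean or spectral norm and $J$ for an all-ones matrix.

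Starting from $M=V=0$, Adam processes a projected gradient $g$ by

$$M\gets\beta_1M+(1-\beta_1)g,\qquad V\gets\beta_2V+(1-\beta_2)g^{\circ2},\qquad \Delta=M/\sqrt V,$$

with $0/0=0$. It then sets $W\gets W-\eta P\Delta Q^T$. Assume $0<\beta_1<\sqrt{\beta_2}<1$, and put

$$\gamma=\beta_1^2/\beta_2,\qquad \Delta_0=(1-\beta_1)/\sqrt{1-\beta_2}.$$

Without switches, Cauchy–Schwarz gives $|\Delta|\le\Delta_0/\sqrt{1-\gamma}$.

We omit bias correction, which changes $\Delta$ by a factor bounded above and below. We also omit the stabilizing constant in the denominator. It does not change a supremum over all gradients, because gradients can be scaled up.

### Case Study on Four Coordinates

Let $P=Q$ have as columns the normalized indicators of $\{1,2\}$ and $\{3,4\}$. Switch to those of $\{1,3\}$ and $\{2,4\}$. Both choices are orthonormal, and both reproduce the gradient $J$ with zero bias. The transition matrix is $J/2$, so (1) sends $(M,V)=(J,J)$ to $(J,J/4)$. Alternating between the two choices doubles the step at every switch.

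**Definition 1 (amplification).** The amplification of $d\times d$ matrices $A_1,\dots,A_\tau$ is the least $C$ such that, for all $x$,

$$(A_\tau\cdots A_1x)^{\circ2}\le C\,A_\tau^{\circ2}\cdots A_1^{\circ2}\,x^{\circ2}.$$

Since (1) acts on two sides, amplification $C$ on each side enlarges $\max|\Delta|$ by at most the factor $C$.

**Observation.** *The amplification is at most $d^\tau$.* Indeed, each entry of $A_\tau\cdots A_1x$ is a sum over $d^\tau$ index paths, and the product on the right sums the squares of the same terms.

## Sharp Bounds for Moment Transport

The proofs are in the Appendix.

### Transport that Conserves Mass

For orthogonal $A$, the matrix $A^{\circ2}$ is doubly stochastic. One such switch can attain the factor $d$, but successive switches cannot all do so.

**Theorem 1.** *Let $A_t\in\mathbb C^{d\times d}$ satisfy $\|A_t\|\le1$, and let $S_t\ge|A_t|^{\circ2}$ be doubly stochastic. Then, for all $x\in\mathbb C^d$,*

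$$|A_\tau\cdots A_1x|^{\circ2}\le\binom{\tau+d-1}{\tau}\,S_\tau\cdots S_1|x|^{\circ2}.$$

*For every $d$ and $\tau$, the constant is optimal already for real orthogonal $A_t$ with $S_t=A_t^{\circ2}$.*

**Corollary 1 (iterated pinching inequality).** *For all pinchings $\mathcal P_1,\dots,\mathcal P_\tau$ on $\mathbb C^d$ and all $\rho\succeq0$,*

$$\rho\preceq\binom{\tau+d-1}{\tau}\,\mathcal P_\tau\circ\cdots\circ\mathcal P_1(\rho),$$

*and the constant is optimal.*

**Remark 1.** The binomial coefficient is thus the sharp bound on the factor by which $\tau$ intermediate projective measurements can reduce the probability of an event in a $d$-level quantum system.

**A conserving rule.** Theorem 1 suggests returning the mass that (1) loses. Given $\sigma>0$ with $\|A\|\le\sigma$, replace $A^{\circ2}$ in (1) by

$$S=A^{\circ2}+\frac{pq^T}{\|p\|_1},\qquad p=\sigma^2\mathbf 1-A^{\circ2}\mathbf 1,\quad q=\sigma^2\mathbf 1-(A^{\circ2})^T\mathbf 1,\tag{2}$$

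and treat $B$ likewise. The added term is zero if $p=0$. The vectors $p$ and $q$ are nonnegative with equal sums, so Theorem 1 applies to $A/\sigma$ and $S/\sigma^2$. For orthonormal projectors one can take $\sigma=1$.

### Transport between Different Subspaces

Call $A$ *$c$-conditioned* if $\sigma_{\min}(A)\ge c\,\sigma_{\max}(A)$. For orthonormal projectors whose principal angles are at most $\theta$, this holds with $c=\cos\theta$. Define

$$\kappa(d,c)=\frac{d}{1+(d-1)c^2}.$$

**Theorem 2.** *Let $0\le c<1$, and let $C_\tau$ be the supremum of the amplification over all sequences of $\tau$ $c$-conditioned $d\times d$ matrices. There is a constant $H(d,c)$ such that, for all $\tau$,*

$$\kappa(d,c)^\tau\le C_\tau\le H(d,c)\,\kappa(d,c)^\tau.$$

Next we account for sparsity. Call $k$ *admissible* if $k=br\le d$ for a positive integer $b$ with $d+b^2+2k\le n$.

**Theorem 3.**

*(a) Any $\tau$ consecutive switches between $(d,r)$-sparse projectors have amplification at most $\sqrt d\,\min(d,r\sqrt n)^\tau$.*

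*(b) For admissible $k$ and $0\le c<1$, there are orthonormal $(d,r)$-sparse projectors $P,P'$ with*

$$P'^TP=\big(cI_k+(1-c)J/k\big)\oplus I_{d-k}.$$

*This transition is $c$-conditioned, and alternating between $P$ and $P'$ gives amplification at least $\kappa(k,c)^\tau$.*

**Remark 2.** If $r$ divides $d$ and $n\ge3d+d^2/r^2$, then $k=d$ is admissible, so sparse projectors attain the rate of Theorem 2. For fixed $r$, $d=n/2$ and unrestricted angles, the worst rate lies between $(1-o(1))\,r\sqrt{n/2}$ and $r\sqrt n$.

### The Threshold for Bounded Steps

Allow a switch after every $K$-th step. Let $\Delta^*$ be the supremum of $|\Delta_{ij}|$ over all entries, steps, gradient sequences and permitted transitions. Put $K^*(y)=2\ln y/\ln(1/\gamma)$.

**Theorem 4.**

*(a) For $c$-conditioned transitions with $c<1$, we have $\Delta^*<\infty$ if and only if $K>K^*(\kappa(d,c))$.*

*(b) For $(d,r)$-sparse projectors, $\Delta^*<\infty$ if $K>K^*(\min(d,r\sqrt n))$. If $K\le K^*(k)$ for an admissible $k$, then $\Delta^*=\infty$.*

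*(c) For orthogonal transitions and every $K\ge1$,*

$$(\Delta^*)^2=\Delta_0^2\sum_{a\ge0}\gamma^a\binom{\lceil a/K\rceil+d-1}{d-1}^2<\infty.$$

*Under rule (2), this expression bounds $(\Delta^*)^2$ for arbitrary transitions.*

## Evaluation

**Thresholds at published sizes.** The table evaluates Theorem 4(b) at three choices of $(d,r)$ from Chen et al. It uses square layers of each model's hidden size and $(\beta_1,\beta_2)=(0.9,0.999)$.

| Model | $(n,d,r)$ | Worst rate per switch | Unbounded for | Bounded for |
|---|---|---|---|---|
| RoBERTa-base | $(768,512,16)$ | 96 to 444 | $K\le43$ | $K\ge59$ |
| DeepSeek-Coder-1.3B | $(2048,1280,4)$ | 96 to 182 | $K\le43$ | $K\ge50$ |
| DeepSeek-Coder-6.7B | $(4096,2048,8)$ | 296 to 512 | $K\le54$ | $K\ge60$ |

The value $K=1000$ reported in their experiments is on the bounded side. The value $K=1$ in their convergence theorem would not be, if Adam replaced gradient descent. By Theorem 4(a), $K=1$ does give bounded steps for orthonormal projectors whose principal angles stay below $18^\circ$.

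**A fixed convex loss.** The growth can occur with true gradients and with the bias test in force.

**Proposition 1.** *Fix $K=1$, $\eta>0$ and $\alpha\in(0,1)$. For every $R>0$ there are a convex loss $f\ge0$, with smoothness constant independent of $R$, and a run with exact gradients in which $f$ rises from at most $2$ to at least $R$ in one step. The projectors are orthonormal with $r=1$. Until that step, every check rejects the old projectors, and the new ones have relative bias at most $\alpha$.*

**Random positions.** LSP-Offload draws the nonzero positions at random. This does not prevent exponential amplification either.

**Proposition 2.** *Let $r=1$, and draw the positions in $P_0,\dots,P_\tau$ independently and uniformly. Fit the values to the gradient $J$ by making each nonempty column a normalized indicator. Let $\mu$ be the expected size of the largest column support. Then the amplification $C$ satisfies*

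$$\mathbb E\ln C\ge\tau\ln\frac{n}{d+\mu}.$$

For $d=n/2$ we have $\mu=O(\log n)$, so the rate is at least $2-o(1)$.

## Limitation

Our results concern the size of the step. They do not prove convergence for rule (2), and we ran no training experiments. If gradients are bounded and projectors are orthonormal, Adam's stabilizing constant eventually caps the growth. Rules that adjust $V$ using $M$, such as that of LDAdam, are outside our lower bounds.

The finite bounds can be very large for large $d$, and we have not optimized $H(d,c)$. The extremal example for Theorem 1 uses dense rotations, and we leave open the best constant for sparse bases of a fixed subspace.

## Conclusion

The transport rule of LSP-Offload amplifies Adam's step at most polynomially when the subspace is fixed, and exponentially in the worst case when it moves. We found the exact constant in the first case and the exact rate in the second. The exponential growth comes from second-moment mass lost at each switch. A long enough interval between switches offsets this loss, and a rank-one correction removes it.

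## Appendix

### Proof of Theorem 1

The induction tracks sets of coordinates of every size. Let $0<N_1\le\dots\le N_d$. Say that $(x,v)\in\mathbb C^d\times\mathbb R_{>0}^d$ has *profile* $N$ if

$$\sum_{i\in I}|x_i|^2\le N_l\sum_{i\in I}v_i\qquad\text{whenever }1\le l\le d\text{ and }|I|=d-l+1.$$

**Lemma 1.** *Let $\|A\|\le1$, and let $S\ge|A|^{\circ2}$ be doubly stochastic. If $(x,v)$ has profile $N$, then $(Ax,Sv)$ has profile $N'_l=N_1+\dots+N_l$.*

*Proof.* Order the input coordinates so that $v_1\ge\dots\ge v_d$, and fix $l$. By continuity, there is $\vartheta\ge v_d$ such that the numbers $\pi_j=\min(1,v_j/\vartheta)$ sum to $l$. Put $w_j=\max(v_j,\vartheta)$. Then

$$\pi_j=v_j/w_j,\qquad w_j=v_j+\vartheta(1-\pi_j),\qquad \vartheta\pi_j\le v_j.$$

Let $h$ be the number of indices with $v_j>\vartheta$. Since $h<d$ and every $\pi_j$ is positive, we have $h<l$.

Set $\delta_1=1/w_1$ and $\delta_i=1/w_i-1/w_{i-1}$ for $i\ge2$. These numbers are nonnegative and vanish for $i>h+1$. Applying the profile to the sets $\{i,\dots,d\}$ gives

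$$
\begin{aligned}
\sum_j\frac{|x_j|^2}{w_j}&=\sum_i\delta_i\sum_{j\ge i}|x_j|^2\le\sum_i\delta_iN_i\sum_{j\ge i}v_j\le\sum_jN_{\min(j,h+1)}\,\pi_j\\
&=N_1+\dots+N_h+(l-h)N_{h+1}\le N'_l.
\end{aligned}\tag{3}
$$

Now let $|I|=d-l+1$. Choose a unit vector $z$ supported on $I$ with $|\langle z,Ax\rangle|=\|(Ax)_I\|$. Put $y=A^*z$ and $\omega_j=\sum_{i\in I}S_{ij}$. Then $\|y\|\le1$, and Cauchy–Schwarz gives $|y_j|^2\le\omega_j\le1$. Since $\sum_j\omega_j=|I|$,

$$\sum_j\omega_j\pi_j\ge\sum_j(\omega_j+\pi_j-1)=1\ge\|y\|^2.$$

Therefore

$$
\begin{aligned}
\sum_j|y_j|^2w_j&=\sum_j|y_j|^2v_j+\vartheta\Big(\|y\|^2-\sum_j|y_j|^2\pi_j\Big)\\
&\le\sum_j|y_j|^2v_j+\sum_j(\omega_j-|y_j|^2)\,\vartheta\pi_j\le\sum_j\omega_jv_j=\sum_{i\in I}(Sv)_i.
\end{aligned}\tag{4}
$$

By Cauchy–Schwarz, $\|(Ax)_I\|^2=|\langle y,x\rangle|^2$ is at most the product of the left sides of (3) and (4). ∎

*Upper bound.* The pair $(x,|x|^{\circ2}+\epsilon\mathbf 1)$ has profile $(1,\dots,1)$. After $\tau$ applications of Lemma 1, the profile is $N_l=\binom{\tau+l-1}{\tau}$. Take $l=d$ and let $\epsilon\to0$.

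*Optimality.* Let $O_j$ rotate $e_j$ toward $e_{j+1}$ by the angle $\epsilon$. Put $A=O_{d-1}\cdots O_1$ and $E=\mathrm{diag}(\epsilon,\epsilon^2,\dots,\epsilon^d)$. As $\epsilon\to0$, we have $E^{-1}O_jE\to I+e_{j+1}e_j^T$. Hence $E^{-1}AE\to\Lambda$, the lower triangular all-ones matrix. Also

$$E^{-2}A^{\circ2}E^2=(E^{-1}AE)^{\circ2}\to\Lambda.$$

With $x=E\mathbf 1$, it follows that for every $\tau$,

$$\frac{(A^\tau x)_d^2}{((A^{\circ2})^\tau x^{\circ2})_d}\longrightarrow(\Lambda^\tau\mathbf 1)_d=\binom{\tau+d-1}{\tau}.\qquad∎$$

*Proof of Corollary 1.* By linearity, take $\rho_0=\psi\psi^*$, and put $\rho_t=\mathcal P_t(\rho_{t-1})$. Let $U_t$ be a unitary matrix of eigenvectors of $\rho_t$, each lying in one block of $\mathcal P_t$. The eigenvalue of such an eigenvector $u$ is $u^*\rho_{t-1}u$. The vectors of eigenvalues thus satisfy

$$v_1=|U_1^*\psi|^{\circ2},\qquad v_{t+1}=|U_{t+1}^*U_t|^{\circ2}v_t.$$

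Given a unit vector $\phi$, let $U_{\tau+1}$ be unitary with last column $\phi$. Apply Theorem 1 with $A_t=U_{t+1}^*U_t$, $S_t=|A_t|^{\circ2}$ and $x=U_1^*\psi$. Its last coordinate reads

$$|\phi^*\psi|^2\le\binom{\tau+d-1}{\tau}\phi^*\rho_\tau\phi.$$

Every sequence of unitary $A_t$ arises in this way from rank-one pinchings, so the constant is optimal. ∎

### Proof of Theorem 2

Write $\kappa=\kappa(d,c)$. The matrix $A=cI+(1-c)J/d$ is $c$-conditioned, with $A\mathbf 1=\mathbf 1$ and $A^{\circ2}\mathbf 1=\mathbf 1/\kappa$. This gives the lower bound. For $c=0$, the Observation gives the upper bound.

Now let $0<c<1$. Amplification is unchanged by rescaling a matrix, so assume that all singular values lie in $[c,1]$.

A *$(d,c)$-chain* consists of such matrices $A_t$ and positive vectors $v_t$ with $v_t\ge A_t^{\circ2}v_{t-1}$. It is *tight* if equality always holds. Put

$$D_t=\mathrm{diag}(v_t)^{1/2},\qquad T_t=D_t^{-1}A_tD_{t-1},\qquad \chi_t=\max v_t/\min v_t.$$

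The rows of $T_t$ have norm at most $1$, so $\|T_t\|_F^2\le d$. We prove the following by induction on $d$.

**Claim.** *For every $c\in(0,1)$ there is $H$ such that every $(d,c)$-chain satisfies $\|T_\tau\cdots T_1\|\le H\kappa^{\tau/2}$.*

Note that $T_\tau\cdots T_1=D_\tau^{-1}A_\tau\cdots A_1D_0$. For the tight chain with $v_0=x^{\circ2}+\epsilon\mathbf 1$, we have $\|D_0^{-1}x\|^2\le d$. Letting $\epsilon\to0$, the Claim gives $C_\tau\le dH^2\kappa^\tau$, as required.

For $d=1$ the Claim is immediate. For $d\ge2$ we need two lemmas.

**Lemma 2.** *Every $(d,c)$-chain satisfies $\|T_\ell\cdots T_1\|^2\le\chi_0\chi_\ell\,\kappa^\ell$.*

*Proof.* Let $\ell\ge1$. Put $T=T_\ell\cdots T_1$, $g=\|T\|^{2/\ell}$ and $X=(\chi_0\chi_\ell)^{1/\ell}\ge1$. We may assume $g>1$. The squared condition number of $T$ is at most $(X/c^2)^\ell$, so

$$|\det T|^{2/\ell}\ge g\,(gc^2/X)^{d-1}.$$

Let $p$ be the geometric mean of the numbers $\|T_t\|^2$. Let $q$ be the geometric mean of all the other squared singular values of the $T_t$. Then $g\le p$, and the AM–GM inequality gives $p+(d-1)q\le d$. The function $y(d-y)^{d-1}$ decreases on $[1,d]$, so

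$$|\det T|^{2/\ell}=pq^{d-1}\le p\Big(\frac{d-p}{d-1}\Big)^{d-1}\le g\Big(\frac{d-g}{d-1}\Big)^{d-1}.$$

Comparing the two displays gives $(d-1)gc^2/X\le d-g$. Hence $g\le d/(1+(d-1)c^2/X)\le X\kappa$. ∎

**Lemma 3.** *Suppose the Claim holds in all dimensions below $d$. Then there are $L$ and $\Gamma\ge1$ such that every tight $(d,c)$-chain with $\chi_L>\Gamma$ satisfies $\|T_L\cdots T_1\|\le\kappa^{L/2}$.*

*Proof.* Since $c<1$, $\kappa(d,c)$ is strictly increasing in $d$. Choose $c'\in(0,c)$ with $\kappa':=\kappa(d-1,c')<\kappa$. Let $H_0\ge1$ be a constant for the Claim at $c'$ in all smaller dimensions. We will choose $L$ and then $R>1$. Put

$$\Gamma=c^{-2L}R^{d(L+1)+1},\qquad \zeta=d/\sqrt R,$$

and require $\zeta\le c-c'$.

*Step 1: a gap that persists.* The rows of $A_t$ have norms in $[c,1]$. Thus $\min v_t\ge c^2\min v_{t-1}$ and $\max v_t\le\max v_{t-1}$. With $a=c^{-2L}\min v_L$, every $t\le L$ therefore satisfies

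$$\min v_t\le a,\qquad \max v_t>aR^{d(L+1)+1}.$$

The vectors $v_0,\dots,v_L$ have $d(L+1)$ entries in total. So one of the intervals $(aR^j,aR^{j+1})$ with $0\le j\le d(L+1)$ contains none of them. Call a coordinate *high* or *low* at time $t$ according to whether its value lies above or below this interval. Both kinds occur at every time.

*Step 2: reduction to smaller chains.* An entry of $A_t$ leading from a high coordinate to a low one has absolute value at most $R^{-1/2}$, because $(A_t)_{ij}^2\,v_{t-1}(j)\le v_t(i)$. Setting these entries to zero gives a matrix $A_t^0$ with $\sigma_{\min}(A_t^0)\ge c-\zeta\ge c'$.

This matrix maps the span of the old high coordinates injectively into the span of the new ones. So the number of high coordinates never decreases, and it changes at most $d-2$ times.

When that number is unchanged, $A_t^0$ is block triangular with square diagonal blocks. These blocks are submatrices of $A_t$, and their inverses are submatrices of $(A_t^0)^{-1}$. Their singular values therefore lie in $[c',1]$. Along a run of such steps, the high blocks and the low blocks each form a chain of smaller dimension with parameter $c'$.

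*Step 3: multiplying the blocks.* An entry of $T_t$ leading from a low coordinate to a high one has absolute value at most $R^{-1/2}$. Set these entries to zero to obtain $\tilde T_t$. Then $\|T_t-\tilde T_t\|\le\zeta$ and $\|\tilde T_t\|\le\sqrt d$.

Along a run of length $\ell\le L$, the product of the $\tilde T_t$ is block triangular. Its diagonal blocks have norm at most $H_0\kappa'^{\ell/2}$. Its off-diagonal block is a sum of $\ell$ terms, each of norm at most $H_0^2\sqrt d\,\kappa'^{\ell/2}$. There are at most $d-1$ runs and at most $d-2$ other steps. Replacing the $\tilde T_t$ by the $T_t$ one at a time, we obtain

$$\|T_L\cdots T_1\|\le\big((L+1)H_0^2d\big)^d\,\kappa'^{L/2}+L\,d^{L/2}\zeta.$$

Choose $L$ so that the first term is at most $\kappa^{L/2}/2$. Then choose $R$ so that the second is at most $1/2$. ∎

*Proof of the Claim.* Passing to the tight chain with the same $v_0$ and $A_t$ can only decrease $v_\tau$, and hence only increase the norm. So assume that the chain is tight.

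Call a time $t$ *balanced* if $\chi_t\le\Gamma$. Consider a stretch of $\ell$ steps with no balanced time in its interior. Cut it into blocks of $L$ steps that end in the interior, followed by at most $L$ remaining steps. By Lemma 3, its product has norm at most $d^{L/2}\kappa^{\ell/2}$.

This settles the case with no balanced time. Otherwise, use this bound before the first balanced time and after the last one, and use Lemma 2 between them. The Claim follows with $H=d^L\Gamma$. ∎

### Proof of Theorem 3

(a) Let $Z_t$ be the 0–1 pattern of $P_t^TP_{t-1}$. Each of the $n$ rows of the projectors contributes to at most $r^2$ entries, so $\|Z_t\|\le\|Z_t\|_F\le\min(d,r\sqrt n)$. The number of nonzero paths ending at coordinate $i$ is at most

$$(Z_\tau\cdots Z_1\mathbf 1)_i\le\sqrt d\,\min(d,r\sqrt n)^\tau.$$

Apply Cauchy–Schwarz to the sum over these paths.

(b) Split $k$ columns into $b$ groups of size $r$. Define $b^2\times k$ matrices $F,F'$ whose rows are indexed by ordered pairs of groups. Row $(i,j)$ of $F$ equals $k^{-1/2}$ on group $i$, and the same row of $F'$ equals $k^{-1/2}$ on group $j$. All other entries are zero.

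Then $F'^TF=J/k$ and $F^TF=F'^TF'=\Pi$, where $\Pi=I_b\otimes(J/r)$ is a projection. Put

$$P=\begin{pmatrix}\sqrt c\,I_k\\ \sqrt{1-c}\,F\\ \sqrt{1-c}\,(I_k-\Pi)\\0\end{pmatrix}\oplus I_{d-k},\qquad P'=\begin{pmatrix}\sqrt c\,I_k\\ \sqrt{1-c}\,F'\\0\\ \sqrt{1-c}\,(I_k-\Pi)\end{pmatrix}\oplus I_{d-k}.$$

These matrices have $d+b^2+2k$ rows, which we pad to $n$ with zero rows. Each row has at most $r$ nonzeros. Multiplying out gives $P^TP=P'^TP'=I$ and the stated transition, which is symmetric. Taking $x$ to be the indicator of the first $k$ coordinates gives amplification at least $\kappa(k,c)^\tau$. ∎

### Proof of Theorem 4

*Upper bounds.* Let $\bar C_\tau$ be the amplification bound from Theorem 2, 3(a) or 1, as appropriate. Each is nondecreasing in $\tau$.

Fix a step $s$ and an entry. By linearity, the moments in this entry are sums $\sum_aM_a$ and $\sum_aV_a$, where the terms with index $a$ come from the gradient at step $s-a$. That gradient has passed through at most $\lceil a/K\rceil$ switches. Applying the amplification bound to its columns and then to its rows gives

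$$M_a^2\le\Delta_0^2\,\gamma^a\,\bar C_{\lceil a/K\rceil}^2\,V_a.$$

By Cauchy–Schwarz,

$$\Delta^2\le\Delta_0^2\sum_{a\ge0}\gamma^a\,\bar C_{\lceil a/K\rceil}^2.$$

If $\bar C_\tau=O(y^\tau)$, this series converges when $y^2\gamma^K<1$, that is, when $K>K^*(y)$. This proves all the upper bounds, including the one for rule (2).

*Lower bounds.* Each extremal example above uses one matrix $A$, one vector $x$ and one output coordinate $i$ for all $\tau$. Write

$$R_\tau=\frac{(A^\tau x)_i^2}{((A^{\circ2})^\tau x^{\circ2})_i}.$$

Use $A$ on both sides at every check, and take $s\equiv1\pmod K$. The gradient at step $s-a$ then passes through exactly $\lceil a/K\rceil$ switches. Let this gradient be $\lambda_axx^T$ with $\lambda_a>0$. In entry $(i,i)$ we have $M_a>0$ and

$$M_a^2/V_a=\Delta_0^2\,\gamma^aR_{\lceil a/K\rceil}^2.$$

Since $M_a$ is linear in $\lambda_a$ and $V_a$ is quadratic, we can choose $\lambda_a$ so that $M_a=V_a$. Then

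$$\Delta_{ii}^2=\sum_{a<s}M_a=\Delta_0^2\sum_{a<s}\gamma^aR_{\lceil a/K\rceil}^2.$$

In (a), $R_\tau=y^\tau$ with $y=\kappa(d,c)$. In (b), taking $c=0$, the same holds with $y=k$. The sum is unbounded in $s$ when $y^2\gamma^K\ge1$. For (c), let $\epsilon\to0$ in the example for Theorem 1, and then let $s\to\infty$. ∎

### Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Choose an integer $k$ with $k\sqrt\gamma>1$. Take $P,P'$ from Theorem 3(b) with $r=1$, $c=0$ and $d=k$. Add two zero rows, numbered 1 and 2. Then $u=P\mathbf 1/\sqrt k=P'\mathbf 1/\sqrt k$ is a unit vector orthogonal to $e_1$ and $e_2$.

On both sides, alternate between the projectors $[P,e_1]$ and $[P',e_2]$. The transition is $(J/k)\oplus0$. With $z=u^TWu$, define

$$f(W)=\tfrac12\,\mathrm{dist}(z,[0,w])^2+h(W_{11})+h(W_{22}).$$

Here $h(y)=e^{-\lambda y}$ for $y\ge0$, and $h$ follows its tangent at $0$ for $y<0$. This loss is convex and $\max(1,\lambda^2)$-smooth for every $w>0$.

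Put $\delta=\eta\Delta_0$. Start with $W_{11}=0$, $W_{22}=\delta/2$ and $z\in(-\delta,0)$. The first step makes $z$ positive. From then on, the first term of $f$ has zero gradient while $z\le w$.

Each switch resets the moments of the last coordinate, so the steps add $\delta$ to $W_{11}$ and $W_{22}$ alternately. At each check, the old projectors have relative bias $(1+e^{-\lambda\delta})^{-1/2}$ and the new ones have relative bias $(1+e^{\lambda\delta})^{-1/2}$. Fix $\lambda$ so large that the first exceeds $\alpha$ and the second is at most $\alpha$.

In the leading $k\times k$ block, both moments are multiples of $J$. A switch preserves $M$ and divides $V$ by $k^2$. Step $s$ therefore increases $z$ by $\delta k(k\sqrt\gamma)^{s-1}$. Choose $s\ge2$ for which this exceeds $\sqrt{2R}$, and let $w$ be the value of $z$ just before step $s$. Then $f\le2$ before that step and $f\ge R$ after it. ∎

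*Proof of Proposition 2.* Let $u=\mathbf 1/\sqrt n$ and $x_t=P_t^Tu$. Since $P_tP_t^Tu=u$, we have $x_t=A_tx_{t-1}$ and $\|x_t\|=1$. Put $v_0=x_0^{\circ2}$ and $v_t=A_t^{\circ2}v_{t-1}$. Summing the inequality of Definition 1 over coordinates gives $C\ge1/\|v_\tau\|_1$.

Let $Y$ be a nonempty column support of $P_{t-1}$, and let $Y'(i)$ be the column support of $P_t$ that contains $i$. The column of $A_t^{\circ2}$ corresponding to $Y$ has sum

$$\frac1{|Y|}\sum_{i\in Y}\frac{|Y\cap Y'(i)|}{|Y'(i)|}.$$

By symmetry, $\mathbb E[1/|Y'(i)|]\le d/n$, and each $i'\in Y\setminus\{i\}$ contributes at most $1/(n-1)$ to the expectation of the fraction. Given the past, the expected column sum is thus at most $(d+|Y|)/n$. Jensen's inequality gives

$$\mathbb E\ln\frac{\|v_t\|_1}{\|v_{t-1}\|_1}\le\ln\frac{d+\mu}{n}.$$

Summing over $t$ and using $\|v_0\|_1=1$ proves the claim. ∎
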